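# A Short Proof of the Generalization Bound for Sharpness-Aware Minimization with Interpolating Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Lin showed that full-batch Sharpness-Aware Minimization (SAM) on a wide shallow network has expected generalization gap $O(g(\varepsilon)^2/n+1/T)$. Here $n$ is the sample size, $T$ is the number of steps, and $g(\varepsilon)$ bounds the distance from the initialization to a point of training loss at most $\varepsilon\le 1/T$. We give a short, self-contained proof. It rests on one observation: up to a small additive error, a Gaussian function centered at the reference point grows in each step by the same factor that controls how much the step expands distances. Since the Gaussian is at most one, the product of these factors is bounded. The argument needs no local quasi-convexity, no eigenvalue estimates for the Hessian of the loss, and no induction confining the iterates to a ball. It gives explicit constants and also covers non-interpolating reference points and stochastic SAM.

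## 1 Introduction

Over-parameterized neural networks can fit their training data and still predict well on new data. Sharpness-Aware Minimization (SAM) [3] aims to improve this behavior by evaluating each gradient at a nearby point of higher loss. Its generalization has been studied through PAC-Bayesian bounds [3] and signal-plus-noise data models [2].

Sun and Lin [11] analyzed SAM by algorithmic stability. They assume realizability: training loss $\varepsilon$ is attainable within distance $g(\varepsilon)$ of the initialization. For width $m=\Omega(g(\varepsilon)^4)$, they obtain a generalization gap of $O(g(\varepsilon)^2/n+1/T)$.

Their proof follows that of Taheri and Thrampoulidis [12] for gradient descent, and it is local. A lower bound on the Hessian gives inequalities involving the largest loss on a line segment. A quasi-convexity lemma controls that maximum on short segments. An induction then keeps all trajectories in a ball, so that the lemma applies, once for optimization and once for stability.

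In this work, we replace that scheme with two inequalities valid on the whole parameter space. Let $M(w)=w-\eta\nabla F(w)$ and $P(w)=e^{-\lambda\|w-u\|^2}$, where $u$ is a reference point. For suitable $\lambda$, and with $\alpha(w)=1+\lambda\eta F(w)$,

$$
\|M(w)-M(v)\|\le \alpha(w)\alpha(v)\|w-v\|,\qquad P(M(w))\ge \alpha(w)P(w)-2\lambda\eta F(u).
$$

Because $P\le1$, telescoping the second inequality gives $\prod_t\alpha(w_t)\le2$. This single estimate bounds both the total expansion and the cumulative training loss, which is all that stability requires.

Section 2 gives the setting and Section 3 the results. Section 4, with the short computations in Appendices A and B, is the entire proof of the main theorem. Section 5 credits earlier work and Section 6 concludes. Appendix C deals with a misprinted constant in [11], and Appendix D treats stochastic gradients.

**Related works.** The main theorem is due to [11], and the closest earlier proof is that of [12]. Section 5 gives the origin of each ingredient used here.

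**Notations.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean and operator norms. Constants in $O(\cdot)$ depend only on the constants in Assumptions 1–3, unless stated otherwise.

## 2 Preliminary

Let $S=\{z_1,\dots,z_n\}$ consist of independent samples $z_i=(x_i,y_i)$ from a distribution $\mathcal D$. The network has weights $w=[w^{(1)};\dots;w^{(m)}]\in\mathbb R^{md}$ and fixed signs $a_j\in\{\pm1\}$:

$$
\Phi(w,x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma(\langle w^{(j)},x\rangle).
$$

The sample loss, empirical risk and population risk are

$$
F(w;z)=f(y\Phi(w,x)),\qquad F_S(w)=\frac1n\sum_{i=1}^nF(w;z_i),\qquad F_{\mathcal D}(w)=\mathbb E_{z\sim\mathcal D}F(w;z).
$$

We use the assumptions of [11].

**Assumption 1 (Data Distribution).** Samples satisfy $\|x\|\le R$ and $y\in\{\pm1\}$, where $R>0$.

**Assumption 2 (Self-Bounded Loss).** The function $f:\mathbb R\to\mathbb R_+$ is twice differentiable, with $|f'|\le\beta_1$, $0\le f''\le\beta_2$ and $|f'|\le\beta_3f$ for positive constants $\beta_1,\beta_2,\beta_3$.

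**Assumption 3 (Activation Function).** The function $\sigma$ is twice differentiable, with $|\sigma'|\le G$ and $|\sigma''|\le G$ for some $G\ge1$.

**Assumption 4 (NN Realizability).** There is a non-increasing function $g$ with the following property. For all sufficiently small $\varepsilon>0$ and almost every $S$, some $w_\varepsilon$ satisfies $F_S(w_\varepsilon)\le\varepsilon$ and $\|w_\varepsilon-w_1\|\le g(\varepsilon)$, where $w_1$ is the initialization.

A SAM step on an objective $F$, with step size $\eta>0$ and radius $\rho\ge0$, is

$$
\tilde w_t=w_t+\rho\frac{\nabla F(w_t)}{\|\nabla F(w_t)\|},\qquad w_{t+1}=w_t-\eta\nabla F(\tilde w_t),
$$

with $\tilde w_t=w_t$ if the gradient vanishes. Full-batch SAM uses $F=F_S$. Stochastic SAM uses $F=F(\cdot;z_{i_t})$ at step $t$, with independent uniform indices $i_t\in[n]$.

The quantities $w_1,m,\eta,\rho$ and $T\ge1$ do not depend on the sample. Hypotheses involving the sample are understood almost surely. We study

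$$
\mathrm{gen}:=\mathbb E\big[F_{\mathcal D}(w_T)-F_S(w_T)\big].
$$

## 3 Generalization Bounds of SAM for Shallow Neural Networks

Set

$$
C_1=GR\max\{\beta_1,\sqrt{2\beta_2},\beta_3\},\qquad C_2=GR^2\max\{\beta_1,\beta_3\},\qquad L_F=C_1^2+\frac{C_2}{\sqrt m}.
$$

Note that $L_F\le C_1^2+C_2=O(1)$.

**Theorem 3.1.** *Let Assumptions 1–4 hold, and let $\varepsilon\le1/T$ be small enough for Assumption 4. Suppose that*

$$
m\ge4C_2^2g(\varepsilon)^4,\qquad \eta\le\min\Big\{\frac1{4L_F},\frac{g(\varepsilon)^2}8\Big\},\qquad \rho\le\min\Big\{\frac1{\eta T^2},\frac{g(\varepsilon)}T\Big\}.
$$

*Then full-batch SAM satisfies*

$$
|\mathrm{gen}|\le\frac{32C_1^2\,g(\varepsilon)^2}{n}+\frac{16C_1L_F}{T}=O\Big(\frac{g(\varepsilon)^2}n+\frac1T\Big).
$$

This is [11, Theorem 3.1] with weaker hypotheses. The factor $32^2$ in the width becomes $4$, and the condition $\eta\le1/(6C_1^2)$ is dropped. In the bounds on $\eta$ and $\rho$, the distance $\|w_1-w_\varepsilon\|$ is replaced by its upper bound $g(\varepsilon)$.

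The next result does not require interpolation.

**Theorem 3.2.** *Let Assumptions 1–3 hold. Suppose that $u\in\mathbb R^{md}$ and $D>0$, both allowed to depend on $S$, satisfy*

$$
\|u-w_1\|\le D,\qquad 8\eta TF_S(u)\le D^2, \tag{3.1}
$$

$$
m\ge4C_2^2D^4,\qquad \eta\le\frac1{4L_F},\qquad \rho\le\frac DT. \tag{3.2}
$$

*Then full-batch SAM satisfies*

$$
|\mathrm{gen}|\le\frac{32C_1^2\,\mathbb E[D^2]}{n}+16C_1L_F\,\eta\rho T. \tag{3.3}
$$

*If also $\rho\le1/(\eta T^2)$, this is $O(\mathbb E[D^2]/n+1/T)$.*

Taking $D=\|u-w_1\|$ gives [11, Theorem 3.2]. The case $D=0$ is trivial, since $F_S(u)=0$ forces $f\equiv0$ by (A.2) below.

**Remark 1.** In [11], the constant $C_2$ is printed with $G^2R$ in place of $GR^2$. This appears to be a misprint. The Hessian of $\Phi$ has blocks $a_j\sigma''(\langle w^{(j)},x\rangle)xx^\top/\sqrt m$, which are quadratic in $x$, as in [12]. When $R\le G$, the printed hypotheses imply ours directly. The following supplement covers the printed statements for every $R$.

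**Proposition 3.3.** *Fix any $c>0$. The $O(\cdot)$ bounds in Theorems 3.1 and 3.2 remain true if the width conditions are replaced by $m\ge c\,g(\varepsilon)^4$ and $m\ge cD^4$, respectively, and $\eta\le1/(4L_F)$ is replaced by $\eta\le1/C_1^2$. The implied constants then also depend on $c$.*

The proof of Theorem 3.2 also applies to stochastic gradients.

**Theorem 3.4.** *Theorem 3.2 holds for stochastic SAM when $TF_S(u)$ in (3.1) is replaced by $\sum_{t=1}^TF(u;z_{i_t})$.*

For $\eta\le1/(4L_FT)$, the last term of (3.3) is at most $4C_1D/T$, which is the rate in [11, Theorem 3.4]. Theorem 3.4 also allows a constant step size.

## 4 Proof Strategy and Discussion

Call $F$ a *weighted risk* if $F=\sum_jp_jF(\cdot;z_j)$ with $p_j\ge0$ and $\sum_jp_j\le1$. Examples are $F_S$ and the leave-one-out risks

$$
F_{-i}=\frac1n\sum_{j\ne i}F(\cdot;z_j)\le F_S.
$$

Throughout this section, Assumptions 1–3 hold and

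$$
\eta\le\frac1{C_1^2},\qquad \lambda\ge\frac{C_2}{2\sqrt m},\qquad \delta:=\eta\rho L_F. \tag{4.1}
$$

The parameter $\lambda$ appears only in the analysis.

### 4.1 Properties of Shallow Neural Networks

Both lemmas below are proved in Appendix A. The first follows from the chain rule.

**Lemma 4.1.** *Every weighted risk satisfies $\|\nabla F\|\le C_1\min\{1,F\}$, and $\nabla F$ is $L_F$-Lipschitz.*

In particular, a SAM step from $w$ lands within distance $\delta$ of the gradient step $M(w)=w-\eta\nabla F(w)$. The second lemma describes that gradient step.

**Lemma 4.2.** *Let $F$ be a weighted risk. For arbitrary $u,v,w\in\mathbb R^{md}$, and with $P(w)=e^{-\lambda\|w-u\|^2}$,*

$$
\|M(w)-M(v)\|\le\big(1+\lambda\eta F(w)\big)\big(1+\lambda\eta F(v)\big)\|w-v\|, \tag{4.2}
$$

$$
P(M(w))\ge\big(1+\lambda\eta F(w)\big)P(w)-2\lambda\eta F(u). \tag{4.3}
$$

### 4.2 Proof of Theorems 3.1 and 3.2

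For a weighted risk $F$, let $(v_t)$ be the SAM iterates on $F$ started at $w_1$, and define

$$
\Lambda(F)=\prod_{t=1}^T\big(1+\lambda\eta F(v_t)\big).
$$

Write $w_t$ for the iterates on $F_S$ and $w_t^{-i}$ for those on $F_{-i}$. Telescoping (4.3) and unrolling (4.2) give the following two estimates (Appendix B).

**Proposition 4.3 (Convergence Bounds).** *For every weighted risk $F$ and every $u$,*

$$
\frac1{\Lambda(F)}\ge e^{-\lambda\|w_1-u\|^2}-2\lambda\eta TF(u)-\sqrt\lambda\,\delta T.
$$

**Proposition 4.4 (Stability Bounds).** *For every sample $S$,*

$$
\frac1n\sum_{i=1}^n\|w_T-w_T^{-i}\|\le\Lambda(F_S)\,\max_i\Lambda(F_{-i})\cdot\Big(\frac{\eta C_1}n\sum_{t=1}^TF_S(w_t)+2\delta T\Big).
$$

*Proof of Theorem 3.2.* Fix $S$ and take $\lambda=1/(4D^2)$. Then (3.2) gives (4.1) and $\delta T\le D/4$. For each $F\in\{F_S,F_{-1},\dots,F_{-n}\}$, Proposition 4.3 and (3.1) yield

$$
\frac1{\Lambda(F)}\ge\frac34-\frac1{16}-\frac18>\frac12.
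$$

So all these products are at most $2$. Expanding the product $\Lambda(F_S)$ also gives

$$
\eta\sum_{t=1}^TF_S(w_t)\le\frac{\Lambda(F_S)-1}{\lambda}\le4D^2.
$$

Proposition 4.4 therefore shows that

$$
\frac1n\sum_{i=1}^n\|w_T-w_T^{-i}\|\le\frac{16C_1D^2}n+8\delta T. \tag{4.4}
$$

Since $w_T^{-i}$ is independent of $z_i$, we have $\mathbb EF_{\mathcal D}(w_T^{-i})=\mathbb EF(w_T^{-i};z_i)$. The losses are $C_1$-Lipschitz, so

$$
\begin{aligned}
|\mathrm{gen}|&=\Big|\frac1n\sum_{i=1}^n\mathbb E\big[F_{\mathcal D}(w_T)-F_{\mathcal D}(w_T^{-i})+F(w_T^{-i};z_i)-F(w_T;z_i)\big]\Big|\\
&\le\frac{2C_1}n\sum_{i=1}^n\mathbb E\|w_T-w_T^{-i}\|.
\end{aligned}\tag{4.5}
$$

All expectations here are finite, because each step has length at most $\eta C_1$. Inserting (4.4) proves (3.3). ∎

*Proof of Theorem 3.1.* Apply Theorem 3.2 with $u=w_\varepsilon$ and $D=g(\varepsilon)$. Condition (3.1) holds because $8\eta TF_S(w_\varepsilon)\le8\eta\le g(\varepsilon)^2$. Finally, $\eta\rho T\le1/T$. ∎

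### 4.3 Discussion

In [11, 12], the failure of convexity is charged to the loss along a segment ending at the current iterate. That error can be absorbed only when the segment is short, so the iterates must first be localized.

Here the error is charged to the fixed reference point, as the factor $1/P(w)$ multiplying $F(u)$ in (A.3). The factor may be very large. It cancels exactly when progress is measured by $P$ instead of the squared distance. Moreover, $P$ is globally Lipschitz, so the SAM perturbation costs at most $\sqrt\lambda\,\delta$ per step wherever the iterate lies.

## 5 Related works

### 5.1 Sharpness-Aware Minimization

SAM was introduced by Foret et al. [3]. Viewing it as gradient descent with an inexact gradient is standard; see [6]. We take from Sun and Lin [11] the setting, the target statements, and the estimate $\eta\rho L_F$ for the error in one step.

### 5.2 Generalization in Neural Networks

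**Interpolation and Generalization.** Taheri and Thrampoulidis [12] proved the case $\rho=0$ using self-bounded weak convexity and local quasi-convexity. Their approach was extended to deep networks in [13], and related bounds for Kolmogorov–Arnold networks appear in [14]. Treating linearization error multiplicatively, as in (A.3), is an idea of Ji, Li and Telgarsky [5]. Splitting a trajectory when its loss first becomes small, which we do only in Appendix C, is familiar from analyses of large step sizes [15].

**Algorithmic Stability in Generalization Analysis.** Inequality (4.5) is the standard passage from stability to generalization [1, 8]. Unrolling expansion factors goes back to Hardt, Recht and Singer [4]. Schliserman and Koren [10] bounded leave-one-out stability by the cumulative loss for convex self-bounded objectives. Proposition 4.4 and Appendix D follow their pattern.

Near-nonexpansiveness of gradient steps for shallow networks appears in [7, 9, 12]. Our proof of (4.2) is a finite-difference version of the usual Gauss–Newton splitting of the Hessian, and it involves only the two endpoint losses. To our knowledge, the potential inequality (4.3) and its use to bound the product of expansion factors are new.

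## 6 Conclusion

The generalization bound of Sun and Lin follows from two global one-step inequalities that share the same factor. The proof relies on a globally Lipschitz network gradient, so it does not directly cover ReLU or deep networks. Like the original, it treats the SAM perturbation as an error and does not explain any advantage of SAM over gradient descent.

## Appendix A. Properties of Shallow Neural Networks

For one sample $z=(x,y)$, write $h(w)=y\Phi(w,x)$ and $\ell=f\circ h$. The $j$-th block of $\nabla h(w)$ is $ya_j\sigma'(\langle w^{(j)},x\rangle)x/\sqrt m$. Summing squared norms over the blocks gives

$$
\|\nabla h(w)\|\le GR,\qquad \|\nabla h(w)-\nabla h(v)\|\le\mu\|w-v\|,\qquad \mu:=\frac{GR^2}{\sqrt m}. \tag{A.1}
$$

By (4.1), $\beta_3\mu/2\le\lambda$. Since $|f'|\le\beta_3f$, the function $e^{-\beta_3s}f(s)$ is non-increasing and $e^{\beta_3s}f(s)$ is non-decreasing. Hence

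$$
f(s)\le e^{\beta_3|s-s'|}f(s')\qquad\text{for all }s,s'\in\mathbb R. \tag{A.2}
$$

*Proof of Lemma 4.1.* We have $\nabla\ell=f'(h)\nabla h$. By (A.1), this has norm at most $GR\min\{\beta_1,\beta_3\ell\}$ and Lipschitz constant at most $\beta_2G^2R^2+\beta_1\mu\le L_F$. Sum with the weights $p_j$. ∎

*Proof of Lemma 4.2.* **Inequality (4.2).** Let $q=\int_0^1\nabla h(v+s(w-v))\,ds$, so that $h(w)-h(v)=\langle q,w-v\rangle$. By (A.1), $\|q\|\le GR$, and $q$ is within $\frac\mu2\|w-v\|$ of both $\nabla h(w)$ and $\nabla h(v)$.

The mean value theorem gives $f'(h(w))-f'(h(v))=b\langle q,w-v\rangle$ for some $b\in[0,\beta_2]$. Therefore

$$
\nabla\ell(w)-\nabla\ell(v)=b\,qq^\top(w-v)+f'(h(w))\big(\nabla h(w)-q\big)-f'(h(v))\big(\nabla h(v)-q\big).
$$

The last two terms have total norm at most $\lambda(\ell(w)+\ell(v))\|w-v\|$. Summing with the weights $p_j$, we obtain

$$
\nabla F(w)-\nabla F(v)=A(w-v)+\xi,\qquad \|\xi\|\le\lambda\big(F(w)+F(v)\big)\|w-v\|,
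$$

where $A$ is positive semidefinite and $\|A\|\le\beta_2G^2R^2\le1/\eta$. Thus $\|I-\eta A\|\le1$, and

$$
\|M(w)-M(v)\|\le\big(1+\lambda\eta F(w)+\lambda\eta F(v)\big)\|w-v\|.
$$

This implies (4.2).

**Inequality (4.3).** By (A.1), the number $s=h(w)+\langle\nabla h(w),u-w\rangle$ satisfies $|s-h(u)|\le\frac\mu2\|u-w\|^2$. Convexity of $f$ and (A.2) give

$$
\ell(w)+\langle\nabla\ell(w),u-w\rangle\le f(s)\le e^{\lambda\|u-w\|^2}\ell(u)=\frac{\ell(u)}{P(w)}. \tag{A.3}
$$

Both ends are linear in $\ell$, so the same inequality holds for $F$. Also $\eta\|\nabla F\|^2\le\eta C_1^2F\le F$ by Lemma 4.1. Expanding the square yields

$$
\|M(w)-u\|^2\le\|w-u\|^2-\eta F(w)+\frac{2\eta F(u)}{P(w)}. \tag{A.4}
$$

Multiply by $-\lambda$, exponentiate, and use $e^x\ge1+x$:

$$
P(M(w))\ge P(w)\Big(1+\lambda\eta F(w)-\frac{2\lambda\eta F(u)}{P(w)}\Big).
$$

This is (4.3). ∎

## Appendix B. Omitted Proofs in the Full-batch Setting

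*Proof of Proposition 4.3.* With $s=\sqrt\lambda\|w-u\|$, we have $\|\nabla P(w)\|=\sqrt\lambda\cdot2se^{-s^2}\le\sqrt\lambda$, since $2s\le1+s^2\le e^{s^2}$. As $\|v_{t+1}-M(v_t)\|\le\delta$, inequality (4.3) gives

$$
P(v_{t+1})\ge\big(1+\lambda\eta F(v_t)\big)P(v_t)-\zeta,\qquad \zeta:=2\lambda\eta F(u)+\sqrt\lambda\,\delta.
$$

Let $\Lambda_t=\prod_{k\le t}(1+\lambda\eta F(v_k))\ge1$, with $\Lambda_0=1$. Dividing by $\Lambda_t$,

$$
\frac{P(v_{t+1})}{\Lambda_t}\ge\frac{P(v_t)}{\Lambda_{t-1}}-\zeta.
$$

Sum over $t\in[T]$ and use $P(v_{T+1})\le1$. ∎

*Proof of Proposition 4.4.* Fix $i$. Let $M$ be the gradient step for $F_{-i}$, and put $d_t=\|w_t-w_t^{-i}\|$. By Lemma 4.1,

$$
\|w_{t+1}-M(w_t)\|\le\delta+\frac{\eta C_1}nF(w_t;z_i),\qquad \|w_{t+1}^{-i}-M(w_t^{-i})\|\le\delta.
$$

Inequality (4.2) and $F_{-i}\le F_S$ now give

$$
d_{t+1}\le\big(1+\lambda\eta F_S(w_t)\big)\big(1+\lambda\eta F_{-i}(w_t^{-i})\big)d_t+\frac{\eta C_1}nF(w_t;z_i)+2\delta.
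$$

Since $d_1=0$ and every factor is at least one,

$$
d_T\le\Lambda(F_S)\Lambda(F_{-i})\sum_{t=1}^T\Big(\frac{\eta C_1}nF(w_t;z_i)+2\delta\Big).
$$

Averaging over $i$ completes the proof. ∎

## Appendix C. Arbitrary Constants in the Width Condition

This appendix is needed only for Remark 1.

*Proof of Proposition 3.3.* As before, it suffices to treat Theorem 3.2 with $\rho\le1/(\eta T^2)$. Steps have length at most $\eta C_1$, so (4.5) gives $|\mathrm{gen}|\le4T$. This is $O(1/T)$ for bounded $T$. We may therefore assume that $T$ exceeds a suitable constant.

Take $\lambda=C_2/(2\sqrt m)$. Then $\lambda D^2=O(1)$ and $\delta T\le L_F\min\{1/T,\,D/C_1^2\}$. Put

$$
r=D+\delta T=O(D),\qquad \theta=\frac{4e^{\lambda r^2}D^2}{\eta T},\qquad \theta'=e^{C_1\delta T}\theta.
$$

Then $\eta T\theta'=O(D^2)$. Hence $\lambda\eta\theta'=O(1/T)$, and we may assume $\lambda\eta\theta'\le1/2$.

Let $F$ be $F_S$ or some $F_{-i}$, with iterates $v_t$, and write $r_t=\|v_t-u\|$. Let $\tau$ be the first $t\in[T]$ with $F(v_t)<\theta$, or $T+1$ if there is none.

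**Before $\tau$.** If $t<\tau$ and $r_t\le r$, then (A.4) and (3.1) give $\|M(v_t)-u\|^2\le r_t^2-\eta F(v_t)/2$. Consequently

$$
r_{t+1}\le r_t-\frac{\eta F(v_t)}{4r}+\delta.
$$

By induction, $r_t\le D+(t-1)\delta\le r$ for all $t\le\tau$. Summing gives $\eta\sum_{t<\tau}F(v_t)\le4r^2$.

**From $\tau$ on.** Taylor's inequality for $f$, together with (A.1), gives for all $v,w$

$$
F(v)\le F(w)+\langle\nabla F(w),v-w\rangle+\Big(\frac{C_1^2}4+\lambda F(w)\Big)\|v-w\|^2.
$$

Thus $F(M(w))\le F(w)$ whenever $F(w)\le\theta'$. By (A.1) and (A.2), we also have $F(v_{t+1})\le e^{C_1\delta}F(M(v_t))$. Induction gives $F(v_t)\le e^{C_1\delta(t-\tau)}\theta\le\theta'$ for $\tau\le t\le T$.

Together, $\eta\sum_{t=1}^TF(v_t)\le4r^2+\eta T\theta'=O(D^2)$. It follows that $\Lambda(F)\le\exp\big(\lambda\eta\sum_tF(v_t)\big)=O(1)$. Proposition 4.4 and (4.5) finish the proof. ∎

## Appendix D. Proof in the Stochastic Setting

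*Proof of Theorem 3.4.* Fix the sample and the indices, and let $F_t=F(\cdot;z_{i_t})$. Define $w_t^{-i}$ by using the objective $\mathbf 1\{i_t\ne i\}F_t$ at step $t$. These objectives are weighted risks bounded by $F_t$, and $w_T^{-i}$ does not depend on $z_i$.

Appendix B uses Lemmas 4.1 and 4.2 one step at a time, so the objective may change with $t$. Define each product $\Lambda$ using the objective of step $t$ in its $t$-th factor. There are two changes:

- In Proposition 4.3, the term $TF(u)$ is replaced by a sum that is at most $\sum_tF_t(u)\le D^2/(8\eta)$.
- In the proof of Proposition 4.4, the term $\frac{\eta C_1}nF(w_t;z_i)$ becomes $\eta C_1\mathbf 1\{i_t=i\}F_t(w_t)$. Its average over $i$ is $\frac{\eta C_1}nF_t(w_t)$.

With $\lambda=1/(4D^2)$, all products are again at most $2$, and $\eta\sum_tF_t(w_t)\le4D^2$. Hence (4.4) holds, and (4.5) gives (3.3). ∎
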